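\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{propos}[thm]{Proposition}
\newtheorem{defini}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rema}{Remark}[section]

\title{Minimal Joint Entropy and Locally Optimal Couplings:\\ a Sharp Local-to-Global Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a joint distribution of finitely valued random variables $X_1,\ldots,X_m$ {\it $k$-optimal} if, conditioned on any union of $k$ events $\{X_t=a\}$, it is a minimum-entropy coupling of its conditional marginals. We determine how far such a distribution can be from the minimal joint entropy. For $k\geq m\geq2$, the worst excess over all finite alphabets is of order $1/\log(2k/m)$, with absolute constants in both directions; for $k<m$ it is infinite. For two variables and $k\geq3$, it is enough to test sets of $k$ rows and sets of $k$ columns, and the worst excess is of order $1/\log k$. In contrast, optimality of all $k\times k$ submatrices leaves the excess unbounded for every fixed $k$.
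\end{abstract}

\begin{center}
\begin{minipage}{14cm}
{\bf Keywords and phrases}: Shannon entropy, Minimum-entropy coupling, Local optimization, Local-to-global principle.

{\bf Mathematics Subject Classification (2020)}: 94A17, 60E15, 90C26
\end{minipage}
\end{center}

\section{Introduction and statement of the results}

Entropy has served as a measure of disorder since Boltzmann, and as a measure of information since Shannon \cite{S}. For a random element $X$ with distribution $\bf p$ on a finite alphabet, it is
\[
H(X)=H({\bf p})=\sum_x\phi(p(x)),\qquad \phi(u):=-u\log u,
\]
where logarithms are to base $2$ and $\phi(0)=0$. Among all pairs $(X,Y)$ with prescribed marginals, the independent pair is the most disordered. At the other end is the {\it minimum-entropy coupling}, which has the largest mutual information $H(X)+H(Y)-H(X,Y)$. Minimum-entropy couplings of two or more distributions are used in causal inference, functional representation and random number generation \cite{CGV,KDVH,L}. Computing one is NP-hard \cite{KSS}.

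The problem has been approached from two sides. The first is approximation. Polynomial-time algorithms come within $1$ bit of the minimum for two marginals \cite{CGV} and within $2$ bits for any number \cite{L}; these errors were lowered to about $0.53$ and $1.22$ in \cite{CKQGK}. Compton \cite{C} reached any fixed positive error for a fixed number of marginals, and Wang \cite{W} did so for arbitrarily many.

The second approach asks what structure makes the entropy of a coupling minimal. Ma, Wang, Wu and Cai \cite{M1} raised this question and studied it by {\it local optimization}, that is, by rearranging a small part of the joint distribution without changing the marginals. With moves on $2\times2$ submatrices they showed that a square minimizer is {\it order-preserving}: its rows and columns can be permuted to make it upper triangular. In \cite{M2} they added certain moves on two rows or two columns and described the couplings which none of their moves improves. The support of such a coupling is a forest; for minimizers see also \cite{CKQGK}. Another local condition, the Karush--Kuhn--Tucker condition, was verified for the greedy coupling in \cite{KDVH}.

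These conditions are necessary for minimality. To say that a structure {\it determines} the minimal entropy one needs a converse, such as cyclical monotonicity provides for linear transport costs \cite[Chapter 5]{V}. The purpose of this paper is to prove such a converse and to find its exact order of accuracy.

Let ${\cal X}_1,\ldots,{\cal X}_m$ be finite sets, $m\geq2$. An {\it array} is a nonnegative function $A$ on ${\cal X}_1\times\cdots\times{\cal X}_m$, and its positive entries are its {\it atoms}. A set $v=\{x:x_t=a\}$ is a {\it slice in direction $t$}, or a {\it $t$-slice}; for $m=2$ the slices are the rows and the columns. We write $A(v)$ for the mass of $A$ on $v$ and $|A|$ for its total mass. The numbers $A(v)$ are the marginals of $A$. Put
\[
H(A)=\sum_x\phi(A(x)),\qquad H^*(A)=\min\{H(A'):A'\hbox{ has the marginals of }A\}.
\]
We call $H(A)-H^*(A)$ the {\it excess} of $A$, and say that $A$ is {\it optimal} if its excess is zero.

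\begin{defini}
An array is $k$-optimal if its restriction to every union of at most $k$ slices, extended by zero, is optimal. Let $\Gamma_m(k)$ be the supremum of $H(P)-H^*(P)$ over all finite alphabets ${\cal X}_1,\ldots,{\cal X}_m$ and all $k$-optimal probability arrays $P$.
\end{defini}

Thus the law of $(X_1,\ldots,X_m)$ is $k$-optimal when, given any event
\[
\{X_{t_1}=a_1\}\cup\cdots\cup\{X_{t_k}=a_k\}
\]
of positive probability, it is a minimum-entropy coupling of its conditional marginals. Every minimum-entropy coupling is $k$-optimal for all $k$ (see Section~\ref{s2}). We first show that several weaker tests give no bound on the excess.

\begin{propos}\label{p1}
\begin{enumerate}
\item If $k<m$, then $\Gamma_m(k)=\infty$.
\item The excess is unbounded over probability matrices in which every two rows, and every two columns, form an optimal submatrix.
\item For each $k$, the excess is unbounded over probability matrices whose $k\times k$ submatrices are all optimal.
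\end{enumerate}
\end{propos}

\begin{proof}
Take $m$ groups of $N$ atoms of mass $1/(mN)$. Let the atoms of group $t$ share their $t$-th coordinate, and allow no other coincidences of coordinates. Each marginal has one mass $1/m$ and $(m-1)N$ masses $1/(mN)$. Matching equal masses shows that the excess is $(\log N)/m$. Now an array whose atoms lie in distinct $t$-slices for some $t$ is optimal, because its entropy equals that of a marginal. Fewer than $m$ slices miss some group $t$, so the restriction to their union has this property. For $m=2$, so has the restriction to any two rows or any two columns. This proves 1 and 2.

For 3, take $m=2$ and replace the first group by $kN$ atoms of mass $a=1/(2kN)$. The excess is $(\log N)/2$. A $k\times k$ submatrix contains $r\leq k$ atoms of mass $a$, and its other atoms have mass $ka$. Its row sums are at most $ka$, and $r$ of its columns have sum $a$. So any matrix with the same marginals has mass $ra$ in atoms of size at most $a$, and the rest in atoms of size at most $ka$. Its entropy cannot be smaller.
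\end{proof}

The main result says that the excess is bounded as soon as $k=m$, and gives its order for all $k$ and $m$ simultaneously.

\begin{thm}\label{t}
There are absolute constants $c_1,c_2>0$ such that, for all integers $k\geq m\geq2$,
\[
\frac{c_1}{\log(2k/m)}\leq\Gamma_m(k)\leq\frac{c_2}{\log(2k/m)}.
\]
\end{thm}

For two variables, rows and columns need not be tested together.

\begin{thm}\label{t2}
Let $k\geq3$, and let $P$ be a probability matrix in which any set of at most $k$ rows, and any set of at most $k$ columns, forms an optimal submatrix. Then
\[
H(P)\leq H^*(P)+\frac{c_2}{\log k}.
\]
For every $k\geq3$ there is such a matrix, with $k^{O(1)}$ rows and columns, whose excess is at least $c_1/\log k$.
\end{thm}

\begin{rema}
For small $\varepsilon$, tests on $m2^{\Theta(1/\varepsilon)}$ slices are therefore necessary and sufficient to guarantee an excess of at most $\varepsilon$ on all alphabets. The approximation schemes of \cite{C,W} construct one nearly optimal coupling, while Theorem~\ref{t} applies to every coupling that passes the local test. It does not improve their running times, and we have not tried to optimize the constants.
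\end{rema}

\begin{rema}
The upper bound uses three devices from Wang's algorithm \cite{W}: deleting one common set of atoms from all marginals, repairing the result greedily, and choosing a size threshold by averaging. The case $\mu=0$ of Lemma~\ref{repair} is close to \cite[Lemma 2.3]{W}. We also need to change the total mass, and for this we use a different deletion rule (Lemma~\ref{delete}). The rounding into size classes and the use of a basic solution in Lemma~\ref{window} are standard in bin packing \cite{KK}.
\end{rema}

\section{Local optimization lemmas}\label{s2}

A {\it list} is a finite family of {\it pieces}, each having a positive mass and a position in ${\cal X}_1\times\cdots\times{\cal X}_m$. Positions may coincide, and an array is identified with the list of its atoms. We use the same letter for a piece and its mass. For a list $Z$ we define $Z(v)$, $|Z|$ and $H(Z)=\sum_{w\in Z}\phi(w)$ as before. The number of its pieces is $\#Z$, and $Z_{\leq s}$, $Z_{>s}$ are the sublists of pieces of mass at most $s$ and greater than $s$. A {\it system of marginals} $\rho$ assigns nonnegative masses to the slices, with the same total $|\rho|$ in each direction; $H^*(\rho)$ is the least entropy of an array with these marginals.

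Cutting a piece $x+y$ into $x$ and $y$ raises the entropy by $\sigma(x,y):=\phi(x)+\phi(y)-\phi(x+y)$. This function is homogeneous of degree one and increasing in each variable, and
\begin{equation}\label{cut}
2\min(x,y)\leq\sigma(x,y)\leq x+y,\qquad x\log\frac{x+y}x\leq\sigma(x,y)\leq x\log\frac{e(x+y)}x.
\end{equation}
Merging pieces with the same position does not raise the entropy, so a list with marginals $\rho$ has entropy at least $H^*(\rho)$. It follows that every {\it part} of an optimal array, meaning a restriction to any set of cells, is optimal: an improvement of the part would improve the whole. Since $H(cZ)=cH(Z)-c|Z|\log c$, optimality is invariant under rescaling. We shall also use
\begin{equation}\label{layer}
H(Z)\leq\log e\int_0^1|Z_{\leq s}|\,\frac{ds}s,
\end{equation}
which is an equality when all pieces are at most $1$.

\begin{lemma}\label{delete}
Let $M_1,\ldots,M_m$ be sublists of a list $Z$. There is a sublist $D$ with $|D|\leq2\max_t|M_t|$ such that, for each $t$, the pieces of $M_t\setminus D$ can be packed without cutting into bins whose sizes are the pieces of $D\setminus M_t$.
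\end{lemma}

\begin{proof}
Start with $D$ empty, keep a separate packing for each $t$, and examine the pieces $z$ of $\bigcup_tM_t$ in decreasing order of mass. If, for every $t$ with $z\in M_t$, some bin of $D\setminus M_t$ has room for $z$ in the $t$-th packing, place $z$ in all these packings. Otherwise add $z$ to $D$. This produces the packings.

If $D$ is not empty, let $z$ be the last piece added, and let $t$ be an index for which $z\in M_t$ did not fit. At that moment each bin of $D\setminus M_t$ had size at least $z$ and room less than $z$. It therefore contained a piece, necessarily of mass at least $z$, and was more than half full. Hence $|D|\leq|D\cap M_t|+2|M_t\setminus D|\leq2|M_t|$.
\end{proof}

The next lemma bounds the cost of changing a few slice masses in every direction. The bound does not depend on $m$.

\begin{lemma}\label{repair}
Let $Z$ be a list with pieces at most $1$, and let $\rho$ be a system of marginals. Suppose that in each direction $\rho(v)=Z(v)$ for all but at most $N$ slices. Put $\mu=|Z|-|\rho|$ and $\mu^+=\max(\mu,0)$. Then
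\[
H^*(\rho)\leq H(Z)+3\mu^++5N.
\]
\end{lemma}

\begin{proof}
Regard $\rho(v)$ as the capacity of $v$. Changing the $t$-th coordinate of a piece affects only direction $t$, so the directions can be packed separately. In direction $t$, take the pieces out of the exceptional slices and put them back one at a time, each into any exceptional $t$-slice where it fits. Let $M_t$ consist of those which fit nowhere. All unused capacity lies in the exceptional slices. If $M_t$ is not empty, each of these has unused capacity less than $1$. Hence $|M_t|\leq\mu^++N$.

Take $D$ from Lemma~\ref{delete}. In direction $t$, remove $D\setminus M_t$ and put $M_t\setminus D$ into the vacated places. Now the same list $Z\setminus D$ is packed in every direction, and the unused capacities $r(v)$ satisfy
\begin{equation}\label{env}
\sum_{t\text{-slices }v}\min(r(v),s)\leq Ns+\sum_{w\in D}\min(w,s)\qquad(s>0,\ 1\leq t\leq m).
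\end{equation}

Fill them by the greedy rule of \cite{KDVH}: repeatedly choose in each direction a slice of largest unused capacity, and put the largest possible piece at the intersection. Each step fills a slice, so we obtain a finite list $Y$. When a piece of mass at most $s$ first appears, all unused capacities in some direction are at most $s$. Thus $|Y_{\leq s}|$ is at most the right side of (\ref{env}), as in \cite[Lemma 2.1]{W}. By (\ref{layer}), $H(Y)\leq H(D)+(N+|D|)\log e$. Therefore
\[
H^*(\rho)\leq H(Z)-H(D)+H(Y)\leq H(Z)+(2\mu^++3N)\log e.\qedhere
\]
\end{proof}

From here to the end of Section~\ref{s3}, we assume that either $P$ is $k$-optimal with $k\geq m$, or $m=2$, $k\geq3$ and $P$ passes the row and column tests of Theorem~\ref{t2}. In the lemmas $P$ may have any total mass.

\begin{lemma}\label{thin}
For each $\tau>0$ there is a direction in which $P_{\leq\tau}(v)\leq16\tau$ for every slice $v$.
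\end{lemma}

\begin{proof}
Rescale so that $\tau=1$, and suppose that each direction $t$ has a slice $v_t$ with $P_{\leq1}(v_t)>16$.

If $P$ is $m$-optimal, the part $Z$ of $P_{\leq1}$ in $v_1\cup\cdots\cup v_m$ is optimal. Put a piece of mass $16$ at the intersection of these slices, and couple the remaining marginals of $Z$ by Lemma~\ref{repair}, with $\mu=16$ and $N=1$. This gives $H^*(Z)\leq\phi(16)+H(Z)+53=H(Z)-11$, a contradiction.

In the setting of Theorem~\ref{t2}, consider the atoms of $P_{\leq1}$ in the row $v_1$ and in the column $v_2$, leaving out the common cell. Each family has mass more than $15$. Let $x\geq y$ be the two largest atoms in the column. By symmetry we may assume that all atoms in the row, except the largest, are at most $y$. Lay these atoms end to end in decreasing order, and cut off first a mass $y$ and then a mass $x$. Move these portions, within their columns, to the rows of $y$ and $x$. Merge $x$ and $y$ at the common cell. The marginals are unchanged, and the merger saves at least $2y$ by (\ref{cut}). The cuts cost less than $2y$: either the first atom equals $y$ and the first cut is not needed, or all atoms being cut are smaller than $y$. This contradicts the optimality of three rows.
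\end{proof}

\begin{corol}\label{compare}
Let $A=P_{\leq\theta}$, and let $Q$ be an array with the marginals of $A$. All atoms of $Q$ are at most $16\theta$, and for every $s>0$,
\begin{equation}\label{comp}
|Q_{>s}|\leq|A_{>s}|+16s\,\#Q_{>s},\qquad |Q_{>32s}|\leq2|A_{>s}|.
\end{equation}
\end{corol}

\begin{proof}
The first assertion is immediate from Lemma~\ref{thin} with $\tau=\theta$. With $\tau=s$, the lemma gives a direction in which $Q(v)\leq A_{>s}(v)+16s$ for all $v$. Summing over the slices which meet $Q_{>s}$ gives the first inequality. A slice which meets $Q_{>32s}$ has $16s\leq Q(v)/2$, and so $Q(v)\leq2A_{>s}(v)$. This gives the second.
\end{proof}

The last lemma of this section is the passage from local to global within a bounded range of sizes. The atoms in this range may be very numerous, but a rearrangement of all of them can be imitated on a sample of bounded size. The rearrangement is allowed to use the room occupied by smaller atoms.

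\begin{lemma}\label{window}
Let $R\geq32$ be an integer with $mR^{12}\leq k$. Let $S=P_{\leq1}$, and let $B$ be a part of $P$ with atoms in $(1,R]$. Let $B'$ be a list with pieces in $(1,R]$ such that $B'(v)\leq B(v)+S(v)$ for all slices, and $B'(v)\leq B(v)$ for all slices of one direction. Then
\[
H(B)\leq H(B')+19(\#B+\#B').
\]
\end{lemma}

\begin{proof}
Let the distinguished direction be $1$. Put $n_0=\#B+\#B'$, which we may assume positive, $n=\min(n_0,R^{12})$ and $\lambda=n/n_0$. The {\it class} of a mass $w\in[1,R]$ is $\lfloor Rw\rfloor$; there are at most $R^2$ classes. For $Z\in\{B,B'\}$, call a family $Z^\circ$ of masses in $[1,R]$ a {\it sample} of $Z$ if, whenever $Z$ has $z$ pieces in a class, $Z^\circ$ has between $\lambda z-2n/R^4$ and $\lambda z$ pieces in that class. Within a class $\phi$ varies by at most $1$, and $|\phi|\leq R^2$ on $[1,R]$. Hence a sample satisfies
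\begin{equation}\label{sample}
|H(Z^\circ)-\lambda H(Z)|\leq3n,\qquad \big||Z^\circ|-\lambda|Z|\big|\leq3n/R\leq n/2.
\end{equation}

{\it Step 1: sampling in one direction.} Fix $t$. We construct sublists $B_t\subset B$ and $B'_t\subset B'$ which are samples and satisfy
\begin{equation}\label{room}
B'_t(v)-B_t(v)\leq(B'(v)-B(v))^+\quad\hbox{for every $t$-slice }v.
\end{equation}
For each $t$-slice $v$, lay its atoms of $B$ along $[0,B(v))$ and its pieces of $B'$ along $[0,B'(v))$. Divide the longer interval into {\it segments} of length at most $2R^5$, all but the last of length at least $R^5$, without dividing an atom of $B$. In the whole direction there are at most $(|B|+|B'|)/R^5\leq n_0/R^4$ division points. Discard the pieces of $B'$ which straddle them. In any segment, the mass of the remaining pieces of $B'$ exceeds that of the atoms of $B$ by at most the length of its intersection with $[B(v),B'(v))$. So the contents of any set of segments satisfy (\ref{room}).

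If $\lambda=1$, select all segments. Otherwise consider the weightings of the segments by numbers in $[0,1]$ which give, for both lists and every class, the same weighted count as the constant weight $\lambda$. This nonempty polytope is cut out of a cube by at most $2R^2$ equations, so a vertex has at most $2R^2$ fractional coordinates. Select the segments of weight $1$ at a vertex. In each class of each list, dropping the fractional segments loses at most $2R^2\cdot2R^5\leq n/R^4$ pieces. In both cases the discarded pieces account for a loss of at most $\lambda n_0/R^4=n/R^4$. The contents $B_t,B'_t$ of the selected segments are thus samples. In particular $\#B_t+\#B'_t\leq n$.

{\it Step 2: an optimal part.} Let $W_B=\bigcup_tB_t$. Let $W_S$ consist of the atoms of $S$ which lie, for some $t$, in a $t$-slice $v$ that meets $B'_t$ and has $B'(v)>B(v)$. The part $W=W_B+W_S$ of $P$ is covered by at most $mn\leq k$ slices. When $m=2$, direction $1$ contributes nothing to $W_S$, so $W$ is covered by the $2$-slices which meet $B_1$, $B_2$ or $B'_2$, and there are at most $2n\leq k$ of these. Under either of our assumptions, $W$ is optimal.

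{\it Step 3: a competitor.} In each class, let $D$ contain the heaviest atoms of $W_B$, their number being the maximum over $t$ of the number of atoms of $B_t$ in the class. For each class $i$, let $I$ contain pieces of mass $i/R$, their number being the minimum over $t$ of the number of pieces of $B'_t$ in the class. Then $D$ is a sample of $B$ and $I$ is a sample of $B'$. Since $|B'|\leq|B|$, (\ref{sample}) gives $|I|-|D|\leq n$.

We assign positions to the pieces of $Y=(W_B\setminus D)\cup I$, one direction $t$ at a time. Atoms outside $B_t$ keep their $t$-th coordinates. The atoms of $B_t\setminus D$ take the $t$-th coordinates of distinct atoms of $D\setminus B_t$ of the same class. By the choice of $D$ there are enough of these, and they are at least as heavy. The pieces of $I$ take the $t$-th coordinates of distinct pieces of $B'_t$ of the same class. By (\ref{room}), every $t$-slice has
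\[
Y(v)\leq W_B(v)-B_t(v)+B'_t(v)\leq W(v).
\]
So $\rho(v)=W(v)-Y(v)$ is a system of marginals, and $|W_S|-|\rho|=|I|-|D|\leq n$. In direction $t$ it agrees with $W_S$ outside the at most $2n$ slices which meet $D$, $B_t$ or $B'_t$. The optimality of $W$ and Lemma~\ref{repair} now give
\[
H(W_B)+H(W_S)\leq H(Y)+H^*(\rho)\leq H(W_B)-H(D)+H(I)+H(W_S)+13n.
\]
By (\ref{sample}), $\lambda(H(B)-H(B'))\leq19n=19\lambda n_0$.
\end{proof}

\section{Proof of the upper bounds in Theorems~\ref{t} and \ref{t2}}\label{s3}

We remove the atoms of $P$ in decreasing order of size, one range at a time, and estimate the change of the excess at each step. For an array $Z$, put
\[
\varepsilon_Z(\tau)=\sum_{w\in Z_{>\tau}}\tau\log\frac{ew}\tau\ \geq\ \tau\,\#Z_{>\tau}.
\]

\begin{lemma}\label{step}
Let $R\geq32$ be an integer with $mR^{12}\leq k$, and let $16\theta/R\leq\tau<\theta$. Put $A=P_{\leq\theta}$ and $S=P_{\leq\tau}$, and let $Q$ be an optimal array with the marginals of $A$. Then
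\[
H(A)-H^*(A)\leq H(S)-H^*(S)+136\big(\varepsilon_A(\tau)+\varepsilon_Q(\tau)\big).
\]
\end{lemma}

\begin{proof}
Both sides are homogeneous, so we may take $\tau=1$. Put $B=A-S$ and $N=\#B+\#Q_{>1}$. By Lemma~\ref{thin} we may assume that $S(v)\leq16$ for every $1$-slice.

In each $1$-slice $v$, as long as the pieces of $Q$ larger than $1$ have total mass exceeding $B(v)$, cut a piece of mass $1$ off one of them. At most $16$ cuts are made in a slice, because $Q(v)\leq B(v)+16$. Let $Q_1$ consist of the resulting pieces larger than $1$, and $Q_2$ of the others. By (\ref{cut}),
\begin{equation}\label{e1}
H(Q_1)+H(Q_2)\leq H(Q)+16\varepsilon_Q(1).
\end{equation}
Moreover $Q_1(v)\leq B(v)$ for all $1$-slices, so $\mu:=|B|-|Q_1|=|Q_2|-|S|$ is nonnegative.

Put $f=(\lceil\mu/32\rceil-\#B)^+$, so that $\mu\leq32(f+N)$. The lists $Q_2$ and $S$ have the same mass on every slice which meets neither $B$ nor $Q_1$. Lemma~\ref{repair} gives
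\begin{equation}\label{e2}
H^*(S)\leq H(Q_2)+3\mu+5N\leq H(Q_2)+96f+101N.
\end{equation}

In each direction, the capacities $(B(v)-Q_1(v))^+$ have sum at least $\mu$, and at most $\#B$ of them are positive. They can therefore hold $f$ pieces of mass $32$. Add such pieces to $Q_1$ and call the result $B'$. Then $B'(v)\leq\max(B(v),Q_1(v))$, which is at most $A(v)$ for all slices and equals $B(v)$ for $1$-slices. By Corollary~\ref{compare} the pieces of $B'$ lie in $(1,R]$. Since $\phi(32)=-160$, Lemma~\ref{window} gives
\begin{equation}\label{e3}
H(B)\leq H(Q_1)-160f+19(N+f).
\end{equation}
Adding (\ref{e1})--(\ref{e3}), we get $H(B)+H^*(S)\leq H^*(A)+16\varepsilon_Q(1)+120N$. The lemma follows from $H(A)=H(B)+H(S)$ and $N\leq\varepsilon_A(1)+\varepsilon_Q(1)$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Let $|P|=1$, and let $Q$ be optimal with the marginals of $P$. By the equality case of (\ref{layer}) and the first inequality in (\ref{comp}),
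\[
H(P)-H^*(P)=\log e\int_0^1\big(|Q_{>s}|-|P_{>s}|\big)\frac{ds}s\leq16\log e\int_0^1\#Q_{>s}\,ds=16\log e.
\]
This suffices when $k/m<32^{36}$. Otherwise put $L=\lfloor(k/m)^{1/36}\rfloor\geq32$ and $R=L^3$.

We choose thresholds $1=\theta_0>\theta_1>\cdots$ recursively. Given $\theta=\theta_j$, let $A=P_{\leq\theta}$, and let $Q$ now be optimal with the marginals of $A$. Since $\int_0^w\log(ew/\tau)\,d\tau=2w\log e$, the average of $\varepsilon_A(\tau)+\varepsilon_Q(\tau)$ over $[\theta/L^2,\theta/L]$ with respect to $d\tau/\tau$ is at most
\[
\frac{2\log e}{\ln L}\big(|A_{>\theta/L^2}|+|Q_{>\theta/L^2}|\big)\leq\frac{6\log e}{\ln L}\,|A_{>\theta/L^3}|,
\]
by the second inequality in (\ref{comp}). Let $\theta_{j+1}$ be a point of this interval at which the function does not exceed its average. Lemma~\ref{step} applies with $\tau=\theta_{j+1}$.

After finitely many steps $P_{\leq\theta_j}=0$. As $\theta_{j+1}\leq\theta_j/L$, each atom of $P$ belongs to at most three of the ranges $(\theta_j/L^3,\theta_j]$. Summing over $j$ gives
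\[
H(P)-H^*(P)\leq\frac{136\cdot18\log e}{\ln L}\leq\frac{c_2}{\log(2k/m)}.\qedhere
\]
\end{proof}

\section{Proof of the lower bounds in Theorems~\ref{t} and \ref{t2}}

We build a matrix from small blocks placed at many dyadic levels. Each block has a slight defect, which disappears if its rows exchange columns with blocks of the neighbouring levels. An exchange in one block calls for exchanges in two blocks of the next level, then in four, and so on, and breaking off this chain has a fixed cost per unit mass. A move on $\kappa$ rows can follow the chain for only about $\log\kappa$ levels, so a defect of order $1/\log\kappa$ survives. We first construct the block, and then prove this by assigning prices to the columns.

Let $d>0$ be a sufficiently small absolute constant; the constants implied by $O(d)$ do not depend on $d$. Put
\[
d_0=d,\qquad d_1=\sqrt2\,d,\qquad d_2=-(1+\sqrt2)d.
\]
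With indices modulo $3$, define nine {\it types}, all equal to $1+O(d)$, by
\[
a_0=1,\qquad a_{i+1}=a_i+2d_i-2d_{i+1},\qquad b_i=a_i+d_i,\qquad c_i=b_i-2d_{i+1}.
\]
They satisfy $\sum_ib_i=\sum_ic_i$ and the six identities
\begin{equation}\label{rows}
a_i+\frac{b_{i-1}}2=b_i+\frac{c_{i-1}}2,\qquad c_i+\frac{b_{i-1}}2=a_{i+1}+\frac{c_{i-1}}2\qquad(i=0,1,2).
\end{equation}
(In this section $c_i$ always denotes a type.) Each side has the form $U+V/2$. We call the pair $(U,V)$ on the left {\it standard} and the pair on the right {\it alternative}.

No other pair of types gives the same sum. Indeed, let $\Lambda=\mathbb Zd_0+\mathbb Zd_1$. Modulo $2\Lambda$ we have $a_i-1\equiv0$ and $b_i-1\equiv c_i-1\equiv d_i$, and $0,d_0,d_1,d_2$ represent four different classes. In particular the nine types are distinct, as $a_{i+1}\neq a_i$ and $b_i\neq c_i$. If $U+V/2$ equals a sum in (\ref{rows}), then $V\equiv b_{i-1}$, so $V$ is $b_{i-1}$ or $c_{i-1}$; and $V$ determines $U$.

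Let $K=2/d$, and fix an integer $\kappa\geq1$. Take the largest number $\eta=0.99\cdot2^{-h}$, $h\in\mathbb N$, which lies below a sufficiently small constant depending only on $d$ and satisfies
\begin{equation}\label{eta}
2K\phi(\eta)\log(4\kappa)\leq d.
\end{equation}
Since $\phi(x/2)\geq\phi(x)/2$, we have $\phi(\eta)\geq c/\log(4\kappa)$ for an absolute constant $c>0$.

Now increase the type $a_0$ by $\eta$, leave the other types unchanged, and define six row masses by the {\it right} sides of (\ref{rows}). The alternative pair fills each row exactly. So does the standard pair, with two exceptions: $(a_0,b_2)$ exceeds the mass of its row by $\eta$, and $(c_2,b_1)$ falls short by $\eta$. We call these the {\it tight} row and the {\it loose} row. For each row, every pair other than its standard and alternative pairs misses the row mass by at least $\gamma d$, where $\gamma>0$ does not depend on $d$.

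The block $G$ is the following $6\times12$ matrix. Each row has two columns of its own, with masses $U$ and $V/2$ given by its standard pair. Every column lies entirely in its row, except that the column $b_2/2$ of the tight row gives a mass $\eta$ to the loose row. Then $|G|\leq10$, and $H(G)$ exceeds the entropy of the column sums by
\begin{equation}\label{beta}
\beta=\sigma(\eta,b_2/2-\eta)\geq\phi(\eta)/2\geq\frac c{2\log(4\kappa)}.
\end{equation}
The rows of $2^{-j}G$ have {\it level} $j$. A column of mass $2^{-j}U$ has level $j$ and type $U$.

\begin{lemma}\label{rigid}
Let $P_0$ be any finite direct sum of blocks $2^{-j}G$, $j\geq0$. Let $P'$ be a list with the marginals of $P_0$. Suppose that, in all but at most $\kappa$ rows, the masses of the pieces of $P'$ can be obtained by cutting the atoms of $P_0$ in that row. Then $H(P')\geq H(P_0)$.
\end{lemma}

\begin{proof}
{\it Step 1: prices and charges.} Define $\ell_0=0$ and $\ell_{i+1}=\ell_i+b_i-c_i$, which is consistent modulo $3$. Put
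\[
\ell(a_i)=\ell(b_i)=\ell_i,\quad\ell(c_i)=\ell_{i+1},\qquad\chi(a_i)=0,\quad\chi(b_i)=-1,\quad\chi(c_i)=1.
\]
Let $\xi_j\in[0,d]$ be numbers to be chosen in Step 3. A column of mass $q=2^{-j}U$ gets the price
\[
\pi=2^{-j}\big(\ell(U)-\phi(U)+\xi_j\chi(U)\big)=O(d)\,q.
\]
Call a piece $w=q-s$ in this column {\it main} if $s\leq dq$, and give it the level of the column. A column has at most one main piece. With $\alpha=0.95$, define the {\it charge} of a piece $w$ as
\[
\begin{cases}
\phi(w)+K\sigma(w,s)-\alpha s+\pi&\hbox{if $w=q-s$ is main},\\
\phi(w)+\alpha w&\hbox{otherwise}.
\end{cases}
\]
By (\ref{cut}), every charge is at least $\phi(w)-O(d)w$.

The total charge of a column is at most
\[
\sum_w\phi(w)+K\Big(\sum_w\phi(w)-\phi(q)\Big)+\pi.
\]
If there is a main piece, the terms with $\alpha$ cancel and the bracket is at least $\sigma(q-s,s)$. If there is none, the bracket is at least $-q\log(1-d)\geq dq$, and $Kdq+\pi\geq\alpha q$. Equality holds in every column of $P_0$. Summing over the columns, we obtain
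\begin{equation}\label{dual}
(K+1)\big(H(P')-H(P_0)\big)\geq\hbox{total charge of }P'-\hbox{total charge of }P_0.
\end{equation}

{\it Step 2: the charge of a row.} Fix a row of level $j$. Multiply all masses and prices by $2^j$. This multiplies the difference between the charges of the row in $P'$ and in $P_0$ by $2^j$. Denote the rescaled charges by $T'$ and $T$, and the rescaled row mass by $r=3/2+O(d)$. Say that the row is {\it switched} if in $P'$ it contains main pieces $U-s_1$ and $V/2-s_2$, of levels $j$ and $j+1$, where $(U,V)$ is its alternative pair and $s_1+s_2<d/2$. We claim that
\begin{equation}\label{claim}
T'-T\geq
\begin{cases}
\xi_{j+1}-\xi_j-2K\phi(\eta)&\hbox{if the row is switched},\\
0&\hbox{otherwise}.
\end{cases}
\end{equation}

Any two main pieces $U-s_1$ and $V/2-s_2$ of levels $j$ and $j+1$ have total charge $F(U,V)+\Psi_U(s_1)+\Psi_{V/2}(s_2)$, where
\begin{align*}
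F(U,V)&=\ell(U)+\xi_j\chi(U)+\tfrac12\big(V+\ell(V)+\xi_{j+1}\chi(V)\big)=\tfrac12+O(d),\\
\Psi_q(s)&=\phi(q-s)-\phi(q)+K\sigma(q-s,s)-\alpha s=(K+1)\sigma(q-s,s)-\phi(s)-\alpha s.
\end{align*}
The function $\Psi_q(s)$ vanishes at $s=0$, is concave in $s$ and increases with $q$. For $q\geq1/3$ and $0<s\leq dq$ its derivative in $s$ is
\[
\log(e(q-s))+K\log\frac{q-s}s-\alpha\geq K.
\]
In passing from the standard to the alternative pair, $\ell(U)$ and $V+\ell(V)$ do not change, $\chi(U)$ falls by $1$ and $\chi(V)$ rises by $2$. Hence
\begin{equation}\label{diff}
F(\hbox{alternative})-F(\hbox{standard})=\xi_{j+1}-\xi_j.
\end{equation}
Also, $T-F(\hbox{standard})$ equals $\Psi_{b_2/2}(\eta)$ for a tight row, $\phi(\eta)+\alpha\eta$ for a loose row, and $0$ for the others. For small $\eta$ it is always at most $2K\phi(\eta)\leq d$, so $T=1/2+O(d)$.

Suppose that the row has no main piece of level $j$ in $P'$. Main pieces of smaller level do not fit in it, so each main piece $w$ is at most $1/2+O(d)$ and has charge at least $(1-O(d))w$. If the other pieces have total mass $y$, then
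\[
T'\geq(r-y)+\phi(y)+\alpha y-O(d)\geq\min\{3/2,\ \phi(3/2)+3\alpha/2\}-O(d)
\]
by concavity in $y\in[0,r]$. The minimum exceeds $0.54$, so $T'>T$.

Suppose next that there is a main piece of level $j$, but none of level $j+1$. The remaining pieces have total mass $1/2+O(d)$, and those which are main are at most $1/4+O(d)$. Each remaining piece $w$ thus has charge at least $(1+\alpha-O(d))w$, and $T'\geq0.97-O(d)>T$.

We are left with the case of two main pieces $U-s_1$ and $V/2-s_2$, of levels $j$ and $j+1$. Put $s=s_1+s_2$ and $g=r-U-V/2$. The other pieces have total mass $z=g+s=O(d)$, so their total charge $T''$ is at least $\phi(z)-z\geq\phi(z)/2\geq0$. We have
\[
T'=F(U,V)+\Psi_U(s_1)+\Psi_{V/2}(s_2)+T''\geq F(U,V)+Ks+T''.
\]
There are three possibilities for the pair $(U,V)$.

(a) {\it It is neither standard nor alternative.} If $g\geq\gamma d$, then $T''\geq\phi(\gamma d)/2$. If $g\leq-\gamma d$, then $Ks\geq2\gamma$. For small $d$, either quantity exceeds $T-F(U,V)=O(d)$.

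(b) {\it It is alternative.} If $s\geq d/2$, then $Ks\geq1$ and $T'>T$. Otherwise the row is switched, and (\ref{claim}) follows from (\ref{diff}).

(c) {\it It is standard.} Only the tight and loose rows need an argument. In a tight row $s\geq\eta$. Choose $0\leq s_i'\leq s_i$ with $s_1'+s_2'=\eta$. By monotonicity and concavity,
\[
\Psi_U(s_1)+\Psi_{V/2}(s_2)\geq\Psi_{V/2}(s_1')+\Psi_{V/2}(s_2')\geq\Psi_{V/2}(\eta),
\]
so $T'\geq T$. In a loose row $z=\eta+s$, and it suffices to show that $Ks+T''\geq\phi(\eta)+\alpha\eta$. If $s\geq\eta/200$, then, as we may assume $K\geq401$,
\[
Ks+T''\geq\phi(\eta)-\eta+(K-1)s\geq\phi(\eta)+\eta.
\]
If $s<\eta/200$, then $0.99\cdot2^{-h}\leq z<0.995\cdot2^{-h}$. A main piece is within a factor $1+O(d)$ of a power of $2$. So a main piece $w\leq z$ satisfies $\log(z/w)\geq\log1.98-O(d)$. Since $\log1.98>0.98>\alpha$, every piece $w\leq z$, main or not, has charge at least $w(\log(1/z)+\alpha)$. Hence $T''\geq\phi(z)+\alpha z\geq\phi(\eta)+\alpha\eta$. This proves (\ref{claim}).

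{\it Step 3: choice of the prices.} A row whose pieces arise by cutting its original atoms is not switched. To see this, let $(U_0,V_0)$ be its standard pair and $i$ its index in (\ref{rows}). The piece $U-s_1$ would have to come from the atom $U_0$, and the piece $V/2-s_2$ from the second largest atom, which is at most $V_0/2$. Then $s_1\geq U-U_0\geq d_i-\eta$ and $s_2\geq(V-V_0)/2=-d_i$. As $|d_i|\geq d$, this forces $s_1+s_2\geq d/2$.

So at most $\kappa$ rows are switched. If there are none, (\ref{dual}) and (\ref{claim}) finish the proof. Otherwise let $y_j$ be $2^{-j}$ times the number of switched rows of level $j$. These numbers do not depend on the prices. Let $y_{j^*}$ be the largest of them, and let $j_0$ be the first level with $y_{j_0}>0$. The levels $j\geq j_0+\lceil\log\kappa\rceil$ contribute at most $2^{-j_0}\leq y_{j^*}$ to $\sum_jy_j$. Therefore $\sum_jy_j\leq y_{j^*}\log(4\kappa)$.

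Choose $\xi_j=0$ for $j\leq j^*$ and $\xi_j=d$ for $j>j^*$. By (\ref{claim}) and (\ref{eta}), the right side of (\ref{dual}) is at least
\[
d\,y_{j^*}-2K\phi(\eta)\sum_jy_j\geq0.\qedhere
\]
\end{proof}

Let $J=\lceil26/\beta\rceil$, and let $P_J$ be the direct sum, over $0\leq j<J$, of $2^j$ copies of $2^{-j}G$. Switching all its rows at once does lower the entropy.

\begin{lemma}\label{gain}
$H(P_J)-H^*(P_J)\geq\beta|P_J|/20$.
\end{lemma}

\begin{proof}
Let $H_c$ be the entropy of the column sums, so that $H(P_J)=H_c+J\beta$. The matrix has $2^j$ columns of each type $a_i$ and $c_i$ at the levels $0\leq j<J$, and $2^j$ columns of each type $b_i$ at the levels $1\leq j\leq J$.

Divide every row into two pieces according to its alternative pair. The pieces have the same description, with $b_i$ and $c_i$ interchanged. They therefore match the columns exactly, except at the two ends. At level $0$, one triple of pieces $b_0,b_1,b_2$ and one triple of columns $c_0,c_1,c_2$ remain. At level $J$, there remain $2^J$ triples of pieces of types $c_0,c_1,c_2$ and as many triples of columns of types $b_0,b_1,b_2$. Since $\sum b_i=\sum c_i$, we can distribute each triple of pieces over one triple of columns. These columns have total mass at most $8$ and receive at most three pieces each. Hence $H^*(P_J)\leq H_c+8\log3\leq H_c+13$. The excess is at least $J\beta/2$, while $|P_J|\leq10J$.
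\end{proof}

\begin{proof}[Proof of the lower bounds]
Given $k\geq m\geq2$, take $\kappa=\lceil3k/(m-1)\rceil\leq7k/m$. By (\ref{beta}), $\beta/20$ is at least an absolute constant times $1/\log(2k/m)$.

First let $m=2$. A part $W$ of $P_J$ contained in $k$ slices has at most $3k=\kappa$ atoms. Replacing it by any array with the same marginals gives a list which differs from $P_J$ in at most $\kappa$ rows. By Lemma~\ref{rigid}, $W$ is optimal. So $P_J/|P_J|$ is $k$-optimal, and by Lemma~\ref{gain} its excess is at least $\beta/20$. It has at most $12\cdot2^J=k^{O(1)}$ columns, and fewer rows. This completes the proof of Theorem~\ref{t2}.

For general $m$, we use $m-1$ copies of the row structure, arranged so that the slices form no short cycles. Take a finite group $\cal G$ with elements $x_{t,u}$, indexed by $1\leq t\leq m$ and the atoms $u$ of $P_J$, such that no nonempty reduced word of length at most $6k$ in the $x_{t,u}^{\pm1}$ is the identity. It exists because free groups are residually finite: any finitely many nontrivial elements stay nontrivial in some finite quotient \cite{LS}. Define an array $P$ with one atom $(u,g)$ for each atom $u$ of $P_J$ and each $g\in\cal G$. This atom has the mass of $u$, and its $t$-th coordinate is
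\[
(\hbox{row of }u,\ gx_{t,u})\quad\hbox{for }t<m,\qquad(\hbox{column of }u,\ gx_{m,u})\quad\hbox{for }t=m.
\]
Distinct atoms have distinct positions. Each slice contains exactly one copy of every atom of the corresponding row or column of $P_J$.

Let $P_0$ be the direct sum of copies of $P_J$, one for each element of $\cal G$. Then $H(P)=H(P_0)$. The first $m-1$ marginals of $P$ all equal the row marginal of $P_0$, and the last equals its column marginal. Repeating the row coordinate $m-1$ times shows that $H^*(P)\leq H^*(P_0)$. So $P/|P|$ has excess at least $\beta/20$.

It remains to show that $P$ is $k$-optimal. Let $W$ be its restriction to a union of at most $k$ slices, so that $\#W\leq3k$. Consider the bipartite graph which joins each atom of $W$ to the slices containing it. Suppose it had a cycle through atoms $(u_1,g_1),\ldots,(u_r,g_r)$, the $i$-th and the next lying in a common $t_i$-slice. Then $u_i\neq u_{i+1}$ and $t_i\neq t_{i+1}$, with indices modulo $r$, and
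\[
\prod_{i=1}^rx_{t_i,u_i}x_{t_i,u_{i+1}}^{-1}=1.
\]
This is a reduced word of length $2r\leq6k$, which is impossible. The graph is therefore a forest. Rooting its nontrivial components at atoms, we see that at most $3k$ slices contain two or more atoms of $W$. For some $t<m$, at most $\kappa$ of them are $t$-slices.

Let $W'$ be any array with the marginals of $W$. Form a list $P'$ from the atoms of $P-W$ and those of $W'$, keeping only the coordinates $t$ and $m$. It has the marginals of $P_0$. In a $t$-slice with at most one atom of $W$, the masses of its pieces are obtained by cutting the original atoms. Lemma~\ref{rigid} gives $H(P')\geq H(P_0)=H(P)$, that is, $H(W')\geq H(W)$. Thus $P$ is $k$-optimal, and Theorem~\ref{t} is proved.
\end{proof}

\end{document}
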